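# The Best Branching Order for Enumerating Distinct Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm EnumSV of Kanamori, Hara, Ishihata and Arimura lists the distinct support vector machines (SVMs) that can be trained on subsets of a dataset. It branches on support vectors in an unspecified order, and it may compute one model many times. We ask how efficient it can be when that order is chosen optimally. The answer is quasi-polynomial. For any kernel, if the dual solutions are unique, some order finds the top $K$ models of $n$ examples with $n^{O(\log n\,\log^3(nK))}$ solver calls, for all $K$ at once. On the other hand, there are separable datasets in the plane with at most $n^3$ models on which every order needs $n^{\Omega(\log n)}$ calls. This is tight for hard-margin data in every fixed dimension $d\ge2$.

## 1 Introduction

A ranked list of models lets a user apply criteria that the training objective does not express. A common way to produce such a list is the method of Lawler (1972): solve a problem, split the remaining possibilities into disjoint subproblems, and continue with the best one. It has been applied to the Lasso (Hara and Maehara, 2017) and to rule models (Hara and Ishihata, 2018).

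Kanamori et al. (2019) applied it to SVMs. Their algorithm EnumSV creates one subproblem for each support vector that may be deleted. Disjoint subproblems can return the same model, so the authors could not bound the running time by the number of outputs, although it grew almost linearly in their experiments.

EnumSV leaves one choice open, namely the order in which its inner loop visits the support vectors. This order does not affect the output, but it determines how often each model is recomputed. We ask whether a good order always exists.

### Contributions

1. For any kernel and any dataset with unique dual solutions, some order makes top-$K$ enumeration quasi-polynomial in $nK$ (Theorem 1). Visiting positive examples first can instead be exponential (Proposition 2).
2. On certain planar datasets, every order needs $n^{\Omega(\log n)}$ solver calls (Theorem 2). This remains true if the algorithm may branch on arbitrary examples.
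3. For hard-margin data in any fixed dimension $d\ge2$, the worst-case cost of the best order is therefore $n^{\Theta(\log n)}$ (Corollary 1). Trying all subsets of size at most $d+1$ takes polynomial time, so the loss is caused by the partitioning itself.

### Related Work

*LP-type problems* include the hard-margin SVM. Matoušek (1995) lists the bases of a nondegenerate LP-type problem by a graph search that does not partition, and our Lemma 2 adapts his exchange argument. Brise and Gärtner (2011) relate nondegeneracy to partitions of the Boolean cube into subcubes.

*Decision trees* of quasi-polynomial size exist for every small cover or partition of the cube by subcubes (Ehrenfeucht and Haussler, 1989; Filmus et al., 2024). We borrow their halving and averaging ideas. Their trees may query any variable, whereas EnumSV must query a current support vector. To meet this restriction we adapt the online set cover method of Alon et al. (2009).

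*Lower bounds* of $2^{\Omega(\log^2 N)}$ on tree size are known for covers by $N$ overlapping subcubes (Jukna et al., 1999). For partitions, the best bound we know is $2^{\Omega(\log^{2-\varepsilon}N)}$, obtained by Filmus et al. (2024) from Ambainis et al. (2016). The optimal separation of Pabbaraju (2026) partitions only the accepted inputs. Our planar construction removes the $\varepsilon$ for partitions of the whole cube (Corollary 2). For a related hitting set enumerator, Hörmann and Schirneck (2026) recently ruled out output-polynomial time.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. Logarithms have base 2 unless indicated. For a vector $u$ and an index set $X$, write $u(X)=\sum_{j\in X}u_j$.

### 2.1 Support Vector Machines

Fix examples $(x_j,y_j)_{j\in[n]}$ with $y_j=\pm1$, a positive semidefinite kernel $\mathcal K$, and $C>0$. We identify examples with their indices. For $I\subseteq[n]$, the dual problem on $I$ maximizes

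$$f(\alpha)=\sum_j\alpha_j-\frac12\sum_{j,l}\alpha_j\alpha_ly_jy_l\,\mathcal K(x_j,x_l)$$

over $\alpha\in[0,C]^n$ with $\sum_j\alpha_jy_j=0$ and $\operatorname{supp}(\alpha)\subseteq I$.

The dataset is *regular* if each of these problems has a unique solution, written $\mathrm{SVM}(I)$. A positive definite kernel matrix suffices, and this is the case in which Kanamori et al. justify their assumption on the solver. All datasets below are regular, except in the remark that ends Section 5. A dataset is *hard-margin* if the kernel is linear and no $\mathrm{SVM}(I)$ has a coordinate equal to $C$.

The distinct vectors $\mathrm{SVM}(I)$ are the *models*. List them as $\alpha^{(1)},\dots,\alpha^{(N)}$ in nonincreasing order of $f$, breaking ties in any fixed way. Let $T_i=\operatorname{supp}(\alpha^{(i)})$. The last model is zero, so $T_N=\emptyset$. Define

$$\operatorname{rank}(I)=\min\{i:T_i\subseteq I\}.$$

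**Lemma 1.** We have $\mathrm{SVM}(I)=\alpha^{(\operatorname{rank}(I))}$. For each $i$, the sets of rank $i$ have at most $2n+1$ maximal members.

*Proof.* The model $\alpha^{(i)}$ is feasible on $I$ exactly when $T_i\subseteq I$, and $\mathrm{SVM}(I)$ is the unique best feasible vector. This gives the first claim.

Let $\alpha=\alpha^{(i)}$ and $m_j(\theta)=y_j\big(\sum_l\alpha_ly_l\mathcal K(x_l,x_j)+\theta\big)$. By the KKT conditions, $\alpha$ is optimal on $I\supseteq T_i$ if and only if some $\theta\in\mathbb R$ satisfies, for all $j\in I$,

$$\alpha_j<C\Rightarrow m_j(\theta)\ge1,\qquad \alpha_j>0\Rightarrow m_j(\theta)\le1.$$

Hence each maximal set of rank $i$ has the form $T_i\cup\{j:m_j(\theta)\ge1\}$. As a function of $\theta$, this set has at most $n$ breakpoints, so it takes at most $2n+1$ values. ∎

## 3 Problem Formulation

EnumSV keeps a heap of triples $(\mathrm{SVM}(I),I,B)$, starting from $I=[n]$ and $B=\emptyset$. It repeatedly extracts a triple of least rank and outputs its model if the model is new. Then, for each $j\in T_{\operatorname{rank}(I)}\setminus B$ in turn, it inserts $(\mathrm{SVM}(I\setminus\{j\}),I\setminus\{j\},B)$ and adds $j$ to $B$.

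A *branching order* specifies the order of this loop separately for every triple. Let $\operatorname{cost}(K)$ be the number of solver calls made before the $K$-th output.

**Problem 1.** How small can a branching order make $\operatorname{cost}(K)$ on a worst-case dataset?

We restate the problem in terms of trees.

**Definition 1.** A *partition tree* is a binary tree with nodes $(I,B)$, each representing the sets $J$ with $B\subseteq J\subseteq I$.

- The root is $([n],\emptyset)$.
- An internal node splits on an index $j\in I\setminus B$. It has a *keep child* $(I,B\cup\{j\})$ and a *drop child* $(I\setminus\{j\},B)$.
- At a leaf, all represented sets have the same model. Equivalently, $T_{\operatorname{rank}(I)}\subseteq B$.

The rank of a node is $\operatorname{rank}(I)$. A *support tree* is a partition tree that always splits on an index of $T_{\operatorname{rank}(I)}\setminus B$.

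**Proposition 1.** Branching orders correspond to support trees. Under this correspondence, $\operatorname{cost}(K)$ is at most one plus the number of internal nodes of rank at most $K$, and $\operatorname{cost}(N)$ is the number of leaves.

*Proof.* The loop of a triple follows a chain of keep edges down to a leaf and inserts the drop children along that chain. Thus the calls after the first correspond to the internal nodes.

Every set lies in a leaf, and ranks never decrease down the tree. So every model is output, and triples are extracted in order of rank. Triples of rank $N$ cause no calls because $T_N=\emptyset$. Both claims follow. ∎

## 4 Algorithm

We now construct a small support tree. At each internal node we *mark* exactly one of the two outgoing edges, and we show that every path has few marks.

### 4.1 The outline of the branching rule

Fix $K\le N$, and put $W=n(2n+1)K$ and $\kappa=\log(2W)$. The rule applies to nodes of rank at most $K$ and may be started at any such node.

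A set $H\subseteq[n]$ is a *$t$-blocker* if it meets each of $T_1,\dots,T_t$. Let $\mathcal H$ consist of the sets that are inclusion-minimal $t$-blockers for some $t\in[K]$. The *level* of $H\in\mathcal H$ is the largest $t\le K$ for which $H$ is a $t$-blocker. We call $H$ *alive* at $(I,B)$ if $H\cap B=\emptyset$ and its level is at least $\operatorname{rank}(I)$.

Along a path, the family of alive sets only shrinks. At an internal node of rank $i\le K$, every alive set meets $T_i\setminus B$. There is also at least one alive set: $B$ contains none of $T_1,\dots,T_i$, so $[n]\setminus B$ contains a minimal $i$-blocker.

Each path is divided into phases.

**Starting a phase.** Let $\mu$ be the number of alive sets at the current internal node. Let $t$ be the largest integer such that at least $\mu/2$ of them have level at least $t$, and let $\mathcal L$ be the family of these sets. Initialize $u_j=1/n$ for $j\in[n]$ and $v_i=1$ for $i\in[t]$. The phase lasts as long as $\operatorname{rank}(I)\le t$ and at least half the members of $\mathcal L$ avoid $B$. Both conditions hold initially.

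**Splitting a node.** Call $j\in[n]\setminus B$ *heavy* if at least $|\mathcal L|/(2\kappa)$ members of $\mathcal L$ contain $j$ and avoid $B$. Otherwise call it *light*. Let $R=T_{\operatorname{rank}(I)}\setminus B$.

- **Step 1.** If $R$ contains a heavy index, split on it and mark the keep edge.
- **Step 2.** Otherwise, split on an index $j^*\in R$ that maximizes
$$w_j=\sum_{i\le t:\ j\in T_i\subseteq I}v_i,$$
and mark the drop edge. Put $\pi_j=u_j/u(R)$ for $j\in R$ and $\pi_j=0$ elsewhere. On the drop edge only, update all weights by
$$u_j\leftarrow u_j+\pi_j,\qquad v_i\leftarrow v_i\,(1+\pi(T_i)).$$

Step 2 treats the supports on a path as sets that arrive online and must be hit by dropped indices. We will show that these supports have a small hitting set, and that Step 2 drops not many more indices than that set contains.

### 4.2 The analysis

**Lemma 2.** $|\mathcal H|\le W$.

*Proof.* Let $H$ be a minimal $t$-blocker with $t\in[K]$, and let $J=[n]\setminus H$. Then $\operatorname{rank}(J)>t$, while $\operatorname{rank}(J\cup\{j\})\le t$ for all $j\in H$. Choose $j\in H$ to maximize $i=\operatorname{rank}(J\cup\{j\})$. Since $T_i\not\subseteq J$, we have $j\in T_i$.

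We claim that $J\cup\{j\}$ is a maximal set of rank $i$. Otherwise $J\cup\{j,j'\}$ has rank $i$ for some $j'\in H\setminus\{j\}$. Its subset $J\cup\{j'\}$ has rank at least $i$, and hence exactly $i$ by the choice of $j$. This contradicts $j\in T_i$.

Thus $H$ is determined by a rank $i\le K$, a maximal set of that rank, and an index $j$. Lemma 1 gives the bound. ∎

**Lemma 3.** A path has at most $1+\log_{4/3}W$ phases, each with at most $2\kappa$ marked keep edges.

*Proof.* If a phase ends because the rank exceeds $t$, fewer than $\mu/2$ sets remain alive, by the choice of $t$. Otherwise more than $|\mathcal L|/2\ge\mu/4$ sets have ceased to be alive. So each completed phase leaves at most $3\mu/4$ alive sets, and Lemma 2 bounds the number of phases.

Each marked keep edge makes at least $|\mathcal L|/(2\kappa)$ further members of $\mathcal L$ meet $B$. This gives the second bound. ∎

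**Lemma 4.** Let $(I,B)$ be a node in a phase, and let $\Lambda$ be its set of light indices. Some set $G\subseteq\Lambda$ with $|G|\le\kappa$ meets every $T_i$ with $i\le t$ and $T_i\subseteq B\cup\Lambda$.

*Proof.* Consider such a $T_i$. At least $|\mathcal L|/2$ members of $\mathcal L$ avoid $B$, and each of them meets $T_i\cap\Lambda$. A light index lies in fewer than $|\mathcal L|/(2\kappa)$ of them. Hence $|T_i\cap\Lambda|>\kappa$.

Let $X$ be the union of $B$ and a uniformly random subset of $\Lambda$. For every $i\le t$ we have $\Pr[T_i\subseteq X]<2^{-\kappa}=1/(2W)$. Since $t\le W$, the complement of $X$ is a $t$-blocker with probability greater than $1/2$. By Lemma 2, some fixed minimal $t$-blocker $H$ satisfies

$$\Pr[H\cap X=\emptyset]>\frac1{2W}=2^{-\kappa}.$$

It follows that $H\cap B=\emptyset$ and $|H\cap\Lambda|<\kappa$. Take $G=H\cap\Lambda$. ∎

**Lemma 5.** Throughout a phase, $u(T_i)\le\kappa$ whenever $i\le t$ and $T_i\subseteq I$.

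*Proof.* Let $\Phi$ be the sum of $v_i$ over these $i$. Initially $\Phi\le W$. On a marked drop edge, the multiplications add $\sum_j\pi_jw_j\le w_{j^*}$ to $\Phi$. Removing $j^*$ from $I$ then subtracts at least $w_{j^*}$. No other edge increases $\Phi$. Hence $v_i\le W$ as long as $T_i\subseteq I$.

Each update adds $\pi(T_i)\in[0,1]$ to $u(T_i)$ and multiplies $v_i$ by $1+\pi(T_i)\ge2^{\pi(T_i)}$. Initially $u(T_i)\le1$. Therefore $u(T_i)\le1+\log v_i\le\kappa$. ∎

**Lemma 6.** Within one phase, a path has at most $\kappa\,(1+\kappa\log(n\kappa))$ marked drop edges.

*Proof.* Let $R_1,\dots,R_m$ be the sets $R$ at the nodes where the path takes these edges. By Lemma 5, the $l$-th update multiplies $u_j$, for each $j\in R_l$, by

$$1+\frac1{u(R_l)}\ge1+\frac1\kappa\ge2^{1/\kappa}.$$

Suppose $j$ lies in $c\ge1$ of the sets $R_l$. Just before its last update we have $2^{(c-1)/\kappa}/n\le u_j\le\kappa$. Thus $c\le1+\kappa\log(n\kappa)$.

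Apply Lemma 4 at the last of the $m$ nodes, with its sets $B$ and $\Lambda$. Within a phase, a light index stays light unless it enters $B$. So the supports at all $m$ nodes lie in $B\cup\Lambda$, and $G$ meets each of them. Since $G$ avoids $B$, it meets every $R_l$. Summing the bound on $c$ over $j\in G$ proves the lemma. ∎

### 4.3 Top-$K$ Enumeration

Combining these lemmas gives a single order that works for every $K$.

**Theorem 1.** Every regular dataset has a branching order such that

$$\operatorname{cost}(K)\le n^{O(\log n\,\log^3(nK))}\qquad\text{for all }K\le N.$$

If all supports have size at most $s$, some order achieves $\operatorname{cost}(K)\le n^{O(s\log(nK))}$ for all $K\le N$. The implied constants are absolute.

*Proof.* First fix $K$. Since $K\le2^n$, we have $\log(n\kappa)=O(\log n)$. By Lemmas 3 and 6, the rule for $K$ places $O(\log n\,\log^3(nK))$ marks on any path.

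For supports of size at most $s$, use a simpler rule: split on an index of $R$ that lies in the most alive sets, and mark the keep edge. Each marked edge removes at least a $1/s$ fraction of the alive sets. So a path receives at most $1+s\ln W$ marks.

To treat all $K$ together, let $K_e=\min\{N,n^{2^e}\}$ for $e\ge0$. At each node, use the rule for the first $K_e$ that is at least its rank, restarting when $e$ changes. A node of rank at most $K$ uses only values of $e$ with $2^e\log n\le\max\{\log n,2\log K\}$. Since $\log(nK_e)\le(2^e+1)\log n$, the bounds for these $e$ sum geometrically. The path to such a node therefore has at most $r$ marks, where $r=O(\log n\,\log^3(nK))$ or $r=O(s\log(nK))$, respectively.

A node is determined by its depth, which is at most $n$, and by the positions of the marks on its path. Hence at most $(n+1)^{r+1}$ nodes have rank at most $K$. Proposition 1 completes the proof. ∎

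The rule uses advance knowledge of later supports. It bounds what a branching order can achieve and is not proposed as a practical heuristic.

## 5 Lower Bounds

### 5.1 Planar datasets

Fix $C>0$ and the linear kernel. For an integer $A\ge1$, let $\mathcal Z(A)$ be the set of integer quadruples $z=(a,b,U,V)$ with $0\le a,b\le A$ and $|U|,|V|\le A^2$. Put $h=2A^2+\lceil1/C\rceil$ and $\delta=1/(30h)$. A quadruple describes two points,

$$p(z)=\Big(a,\ h+\frac U{2h}\Big),\qquad q(z)=\Big(b,\ -h-\frac V{2h}\Big).$$

A *copy* of $p(z)$ is a positive example within distance $\delta$ of $p(z)$. A copy of $q(z)$ is a negative example within distance $\delta$ of $q(z)$. For $z'=(a',b',U',V')$, define

$$F_+(z',z)=(a'-a)(a-b)+U'-U,$$

$$F_-(z',z)=(b'-b)(b-a)+V'-V.$$

A copy of $p(z')$ *spares* $z$ if $F_+(z',z)>0$. A copy of $q(z')$ spares $z$ if $F_-(z',z)>0$.

**Lemma 7.** Take any list of $n$ points of the forms $p(z)$ and $q(z)$ with $z\in\mathcal Z(A)$, allowing repetitions. One can choose a copy of each, with rational coordinates of $O(\log(nh))$ bits, so that:

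1. The dataset is regular and hard-margin, and $N\le n^3$.
2. If $I$ consists of a copy $p$ of $p(z)$, a copy $q$ of $q(z)$, and examples that spare $z$, then $\mathrm{SVM}(I)$ has support $\{p,q\}$.

*Proof.* Choose the copies one at a time, each from an $n^3\times n^3$ grid of spacing $\delta/(2n^3)$ with a corner at the given point. Avoid all earlier examples, and all lines through an earlier example that are parallel to a segment between two earlier examples. There are fewer than $n^3/2$ such lines, so a grid point remains. As a result, no three examples are collinear, and no two segments with four distinct endpoints are parallel.

The convex hulls of the two classes are at distance at least $h$. On any set containing both labels, the hard-margin multipliers of each class sum to $2/\Delta^2$, where $\Delta\ge h$ is the distance between the two hulls of that set. This is less than $C$, so the bounds $\alpha_j\le C$ are inactive.

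At most three examples lie on the two boundary lines of the unique maximum-margin strip, and they are affinely independent. The weight vector and the equation $\sum_j\alpha_jy_j=0$ therefore determine $\alpha$. On a set without both labels, only $\alpha=0$ is feasible. Each model is thus determined by a support of size at most three, which proves (1).

For (2), direct expansion gives

$$\langle p(z')-p(z),\ p(z)-q(z)\rangle=F_+(z',z)+\frac{(U'-U)(U+V)}{4h^2}.$$

The last term has absolute value at most $1/4$. Both vectors have length at most $3h$, so passing to copies changes the inner product by at most $12\delta h+4\delta^2<1/2$. Since $F_+$ is an integer, each positive example $p'$ that spares $z$ satisfies $\langle p'-p,p-q\rangle>0$. Likewise, each negative example $q'$ that spares $z$ satisfies $\langle q'-q,q-p\rangle>0$.

So the strip perpendicular to $p-q$ with $p$ and $q$ on its boundary separates $I$ and touches no other example. It is the widest separating strip, and the support is $\{p,q\}$. ∎

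### 5.2 A fixed order

**Proposition 2.** For $n=3m$, there is a regular planar hard-margin dataset with $N\le n^3$ on which visiting positive examples first gives $\operatorname{cost}(N)\ge2^{m-1}$.

*Proof.* For $i\in[m]$, let $z_i=(2i,4i,2i^2,0)$ and $z_i'=(2i,4i,2i^2+1,0)$. Apply Lemma 7 with $A=4m$ to obtain copies $p_i$, $p_i'$, $q_i$ of $p(z_i)$, $p(z_i')$, $q(z_i)=q(z_i')$. We have

$$F_+(z_j,z_i)=2(j-i)^2,\qquad F_-(z_j,z_i)=8i(j-i).$$

Priming the first argument adds one to $F_+$, and priming the second subtracts one. Neither changes $F_-$. Hence both $z_i$ and $z_i'$ are spared by $p_j$ and $p_j'$ for $j\ne i$, and by $q_j$ for $j>i$. Also, $p_i'$ spares $z_i$.

Say that a triple is at *stage $i$* if $I\setminus B$ contains all examples with subscript at least $i$, and $I$ contains no $q_j$ with $j<i$. The first triple is at stage 1. A triple at stage $i<m$ has support $\{p_i,q_i\}$, so it creates

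$$(I\setminus\{p_i\},B)\quad\text{and}\quad(I\setminus\{q_i\},B\cup\{p_i\}).$$

The second is at stage $i+1$. The first has support $\{p_i',q_i\}$ and creates $(I\setminus\{p_i,q_i\},B\cup\{p_i'\})$, which is also at stage $i+1$. Thus at least $2^{m-1}$ triples reach stage $m$. ∎

### 5.3 Every order

We build a hierarchy of blocks of quadruples in which keeping any one example leaves a whole sub-block available.

Let $Z_0=\{(0,0,0,0)\}$. Given $Z_k\subseteq\mathcal Z(A)$ with $A=19^k$, put $M=6A$ and define

$$\begin{aligned}
\phi_0(z)&=z,\\
\phi_1(z)&=(M+a,\ 3M+b,\ M^2+U+2Ma,\ M^2+V-2Mb),\\
\phi_2(z)&=(3M+a,\ M+b,\ M^2+U-2Ma,\ M^2+V+2Mb).
\end{aligned}$$

Let $Z_{k+1}=\phi_0(Z_k)\cup\phi_1(Z_k)\cup\phi_2(Z_k)$. The three parts are disjoint, as their first coordinates show. The first two coordinates lie in $[0,19A]$, and the last two have absolute value at most $49A^2$. Hence $Z_{k+1}\subseteq\mathcal Z(19^{k+1})$.

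We call $Z_k$ a *block of height $k$*. Unfolding the recursion divides every block of height $r\ge1$ into three *sub-blocks* of height $r-1$, numbered $0,1,2$.

**Lemma 8.** Let $z'$ lie in a block of positive height. Each copy of $p(z')$ or $q(z')$ spares all members of at least one of its three sub-blocks.

*Proof.* Substitution shows that $F_\pm(\phi_cz',\phi_cz)=F_\pm(z',z)$ for $c=0,1,2$. So it suffices to treat the block $Z_{k+1}$. For $z,z'\in Z_k$ and $c\in\{1,2\}$,

$$\begin{aligned}
F_+(\phi_cz',z)&\ge-(3M+A)A+M^2-2MA-2A^2=3A^2,\\
F_+(z',\phi_1z)&\ge(M-A)(2M-A)-M^2-2MA-2A^2=5A^2.
\end{aligned}$$

Exchanging $(a,U)$ with $(b,V)$ exchanges $F_+$ with $F_-$ and $\phi_1$ with $\phi_2$. Hence $F_-(\phi_cz',z)>0$ and $F_-(z',\phi_2z)>0$ as well.

Thus all examples from sub-blocks 1 and 2 spare sub-block 0. Positive examples from sub-block 0 spare sub-block 1, and negative examples from sub-block 0 spare sub-block 2. ∎

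Now use Lemma 7 to form a dataset that has, for each $z\in Z_k$, a *cluster* $P_z$ of at least $m$ copies of $p(z)$ and a cluster $Q_z$ of at least $m$ copies of $q(z)$.

Put $g(J)=1$ if the support of $\mathrm{SVM}(J)$ is a pair $\{p,q\}$ with $p\in P_z$ and $q\in Q_z$ for the same $z$. Put $g(J)=0$ otherwise. A *decision tree for $g$* is defined like a partition tree, except that only $g$ must be constant on each leaf. In particular, every partition tree is a decision tree for $g$.

**Lemma 9.** Every decision tree for $g$ has at least $\binom{k+m}{k}$ leaves.

*Proof.* Call a node $(I,B)$ *$(r,t)$-open* if there is a block $Z$ of height $r$ such that:

1. every example in $B$ spares every member of $Z$;
2. for each $z\in Z$, both $P_z$ and $Q_z$ have at least $t$ examples in $I$;
3. there is no $z\in Z_k$ for which $B$ meets both $P_z$ and $Q_z$.

Since $F_\pm(z,z)=0$, condition (1) implies that $B$ avoids all clusters of $Z$.

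We show by induction from the leaves that the subtree of an $(r,t)$-open node has at least $\binom{r+t}{r}$ leaves. This is trivial if $r=0$ or $t=0$, so assume $r,t\ge1$.

Pick $z\in Z$, $p\in P_z\cap I$ and $q\in Q_z\cap I$. Lemma 7 gives $g(B\cup\{p,q\})=1$, while condition (3) gives $g(B)=0$. So the node is internal. Let it split on $j$.

If $j$ is in no cluster of $Z$, the drop child is $(r,t)$-open and induction applies. Otherwise the drop child is $(r,t-1)$-open. In this case the keep child is $(r-1,t)$-open, with the sub-block that Lemma 8 supplies for $j$. Condition (3) is preserved because $B$ avoids the clusters of $Z$. The number of leaves is therefore at least

$$\binom{r+t-1}{r}+\binom{r+t-1}{r-1}=\binom{r+t}{r}.$$

The root is $(k,m)$-open, which completes the proof. ∎

**Theorem 2.** Fix $C>0$. For every large $n$, there is a regular planar hard-margin dataset of $n$ examples, with $O(\log n)$-bit coordinates and $N\le n^3$ models, on which every partition tree has at least

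$$n^{(1/4-o(1))\log_3n}$$

leaves. In particular, this bounds $\operatorname{cost}(N)$ from below for every branching order.

*Proof.* Let $k$ be largest with $2\cdot9^k\le n$, and let $m=3^k$. Distribute the $n$ examples among the $2\cdot3^k$ clusters so that each receives at least $m$. Since $19^k$ is polynomial in $n$, Lemma 7 gives the stated properties of the dataset. Lemma 9 gives at least $(3^k/k)^k=3^{(1-o(1))k^2}$ leaves, and $k=\frac12\log_3n-O(1)$. The last claim follows from Proposition 1. ∎

**Corollary 1.** Fix $d\ge2$. Over regular hard-margin datasets of $n$ examples in $\mathbb R^d$, the worst-case value of $\operatorname{cost}(N)$ under the best branching order is $n^{\Theta(\log n)}$.

*Proof.* On the support of a model, the vectors $y_j(x_j,1)$ are linearly independent. Otherwise the model could move in both directions along a dependence, on which $f$ is affine, contradicting unique optimality. So supports have size at most $d+1$, and $N\le(n+1)^{d+1}$. Apply Theorems 1 and 2. ∎

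**Corollary 2.** There are Boolean functions of $n$ variables that have a partition into $O(n^3)$ monochromatic subcubes, each fixing at most three variables to one, but need decision trees of size $n^{\Omega(\log n)}$.

*Proof.* Take $g$ for the dataset of Theorem 2. A nonzero model has a multiplier in $(0,C)$, which determines $\theta$ in the proof of Lemma 1. The sets that yield this model therefore form one subcube, whose variables fixed to one are its support.

The zero model arises from the subsets of positive examples, which form one subcube, and from the nonempty subsets of negative examples. Split the latter into subcubes by their first element. Lemma 9 gives the lower bound. ∎

**Remark.** Theorem 1 fails if regularity is replaced by the weaker Assumption 1 of Kanamori et al. That assumption says that deleting examples outside the support does not change the solver's answer.

Take $C=1$, the linear kernel, positive examples $(i,1)$ and negative examples $(i,-1)$ for $i\in[m]$. List the optimal vectors of minimal support for all subsets. There are $O(m^3)$ of them. Sort them by nonincreasing $f$, with the $m$ vertical pairs first, and let the solver return the first feasible one. This solver satisfies the assumption.

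Consider the $2^m$ sets that contain exactly one example from each vertical pair. The union of any two of them contains a vertical pair, so its model differs from both of theirs. Leaves are closed under union. Hence every partition tree has at least $2^m$ leaves.

## 6 Conclusion

On regular data, a suitable branching order always makes EnumSV quasi-polynomial, and in the worst case no order makes it polynomial. For hard-margin data in fixed dimension $d\ge2$, our bounds agree up to a constant in the exponent.

Two questions remain open. For unrestricted kernels, the logarithm of the best worst-case cost lies between $\Omega(\log^2(nN))$ and $O(\log^2n\,\log^3(nN))$, and we have not closed this gap. We also do not know whether a quasi-polynomial order can be chosen from the models already computed alone.
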